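# Optimizing the spanning tree in fused Poisson regression: a sharp exposure threshold for recovering spatial clusters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive spanning tree methods for count data rebuild the tree from a first fit and then fit again. This is one step of a joint minimization over the coefficients and the tree. The joint minimizer is studied here for two clusters on a square lattice of $N$ areas, with covariates, temporal change points and a fixed number of periods. A critical population scale is shown to exist. Below it, the coefficients are inconsistent and a positive fraction of the areas is misclassified. Above it, the number of misclassified areas has exact order $\sqrt N$, the coefficients are $\sqrt N$-consistent and the change points are recovered, but the oracle property fails. The critical scale is determined up to constants, and the transition is discontinuous when one cluster is small. If the number of clusters is selected by BIC or by a vanishing fusion penalty, the joint minimizer is inconsistent at every population scale.

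## 1. Introduction

Disease registries often record counts for many small areas over a few years. A common aim is to divide the map into connected regions of equal risk while adjusting for covariates and changes over time. Spanning trees suit this task, because deleting edges from a tree always leaves connected pieces. Assunção et al. (2006) used this fact for regionalization, and Li and Sang (2019) placed a fusion penalty on a minimum spanning tree (MST). Zhang, Liu and Zhu (2019) built the tree from local estimates.

Zhang et al. (2024) combined a tree penalty with a temporal penalty in Poisson regression. They also added an adaptive step, in which the MST is rebuilt from the fitted coefficients. The step improves clustering greatly in their simulations. Their theory concerns a local minimizer, with a fixed number of areas and a growing number of periods.

The adaptive step minimizes their objective over trees, so it is natural to ask what happens when the minimization is completed. The tree then imposes nothing except that the clusters are connected. Is connectedness alone enough for consistency when the map grows and the information in each area stays fixed?

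Earlier results do not decide this question. Without spatial constraints, maximizing a likelihood over cluster labels is generally inconsistent (Bryant and Williamson, 1978). For Gaussian anomalies, Chitra et al. (2021) proved that the unconstrained estimator is asymptotically biased at every signal strength. They conjectured the same whenever exponentially many candidate sets contain the truth, as typically happens for connected sets. Shikuri (2026) remarked that connected regions fitted to noisy data may be shaped by the noise.

Positive results use more than connectedness. Fan and Guan (2018) and Yu et al. (2022) penalized the length of the boundary. The latter obtained $O(\sqrt N\log N)$ misclassified sites for two regular lattice regions under sub-Gaussian noise. Huang and Sang (2025) proved consistency of a spanning tree model after pooling the observations into blocks of growing sample size.

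In this work, we answer the question for two clusters on the square lattice. Connectedness suffices above a critical population scale and fails below it. At every scale above the critical one, only $O_P(\sqrt N)$ areas are misclassified, without any boundary penalty or pooling. The main step is an inequality showing that any increase in population acts as a positive penalty on boundary length.

The closest probabilistic work concerns greedy lattice animals (Dembo et al., 2001). Hammond (2006) proved that the largest weight of a connected subset of a box has a limit per site. In our problem the complement must also be connected, the weights depend on estimated parameters, and an error of boundary order is needed. Our inequality adapts the ideas of strict comparison under convex order (van den Berg and Kesten, 1993) and of trading one parameter against another by local modification (Aizenman and Grimmett, 1991). Local rewiring of self-avoiding paths goes back at least to Kesten (1963).

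Section 2 defines the model and the estimator. Section 3 states the results, and Section 4 discusses their scope. All proofs are in the Appendix.

## 2. Methodology

### 2.1 Statistical model

Let $V=\{1,\dots,L\}^2$ and $N=L^2$, with edges between horizontal and vertical neighbors. We use the clustered intercept model of Zhang et al. (2024). Given the design, the counts are independent and
$$
y_{it}\sim\text{Poisson}(n_{it}\mu_{it}),\qquad \log\mu_{it}=z_{it}^\top\alpha+\beta_i+\eta_t,\qquad t=1,\dots,T,
$$
where $\alpha\in\mathbb R^q$ and $\eta_1=0$. Write the populations as $n_{it}=m\nu_{it}$. We call the common scale $m>0$ the *exposure*.

A labeling $\sigma:V\to\{1,2\}$ is *contiguous* if each label class is connected or empty. The true intercepts are $\beta_i^0=b^0_{\sigma_i^0}$ for a contiguous labeling $\sigma^0$ with classes $\mathcal C_1,\mathcal C_2$. All fitted coefficients are restricted to a fixed interval $[-M,M]$.

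### 2.2 The fully adaptive estimator

Let $\mathcal P(x,\lambda)=\int_0^x(\lambda-s/\gamma)_+\,ds$ be the minimax concave penalty, with $\gamma$ fixed. For a spanning tree $\mathcal T$, the doubly penalized objective is
$$
\frac1{NT}\sum_{i,t}(n_{it}\mu_{it}-y_{it}\log\mu_{it})+\sum_{t=2}^T\mathcal P(|\eta_t-\eta_{t-1}|,\lambda_1)+\sum_{(i,i')\in\mathcal T}\mathcal P(|\beta_i-\beta_{i'}|,\lambda_2).\tag{1}
$$
Since $\mathcal P$ is nondecreasing, an MST for the weights $|\beta_i-\beta_{i'}|$ minimizes (1) over $\mathcal T$. The adaptive step is therefore a coordinate descent step.

Theorem 3 treats the joint minimizer of (1). To separate the choice of the tree from the choice of the number of clusters, we first replace the last sum by the constraint that at most one tree edge carries a nonzero difference. As $\mathcal T$ varies, this allows exactly the contiguous labelings.

Let $\theta=(\alpha,\eta_2,\dots,\eta_T,b_1,b_2)$ range over $\Theta=\{\theta\in[-M,M]^{q+T+1}:b_1\le b_2\}$. Put $a_{it}(j;\theta)=z_{it}^\top\alpha+b_j+\eta_t$ and
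$$
\ell_i(j;\theta)=\sum_t\Big\{\frac{y_{it}}m\,a_{it}(j;\theta)-\nu_{it}e^{a_{it}(j;\theta)}\Big\},\qquad \ell(\sigma,\theta)=\sum_{i\in V}\ell_i(\sigma_i;\theta).
$$
The *fully adaptive estimator* $(\hat\sigma,\hat\theta)$ is any measurable minimizer of
$$
-\frac m{NT}\,\ell(\sigma,\theta)+\sum_{t=2}^T\mathcal P(|\eta_t-\eta_{t-1}|,\lambda_1)\tag{2}
$$
over contiguous $\sigma$ and $\theta\in\Theta$.

## 3. Theoretical properties

Let $\partial\sigma$ be the set of edges of $V$ whose ends have different labels, and let $D=\{i:\hat\sigma_i\ne\sigma_i^0\}$. Limits are taken as $N\to\infty$ with $T$, $q$, $m$ and $\theta^0$ fixed. We write "w.h.p." for "with probability tending to one". We assume the following conditions.

- **(C1)** The design vectors $(\nu_{it},z_{it})_{t\le T}$ are i.i.d. over $i$ with a fixed law. The variables $\nu_{it}$, $1/\nu_{it}$ and $z_{it}$ are bounded, and $\sum_t\operatorname{Cov}(z_{it})$ is positive definite.
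- **(C2)** The coordinates of $\theta^0$ lie in $[-M+1,M-1]$, and $\delta=b_2^0-b_1^0>0$.
- **(C3)** $|\mathcal C_k|/N\to\pi_k>0$ for $k=1,2$, and $|\partial\sigma^0|=O(\sqrt N)$.
- **(C4)** $\lambda_1\to0$ and $\sqrt N\lambda_1\to\infty$.

Condition (C1) identifies the coefficients and allows $q=0$. Condition (C3) limits the length of the true boundary but not its shape. Condition (C4) is the usual tuning for a concave penalty.

**Theorem 1.** *Assume (C1)–(C4). There is a number $m_c$, depending only on $\theta^0$, $\pi_1$, $M$ and the design law, with the following properties.*

*(i) If $m<m_c$, there is $\varepsilon>0$ such that w.h.p.*
$$
\|\hat\theta-\theta^0\|\ge\varepsilon,\qquad \min(|D|,N-|D|)\ge\varepsilon N,\qquad |\partial\hat\sigma|\ge\varepsilon N.
$$

*(ii) If $m>m_c$, then*
$$
\|\hat\theta-\theta^0\|=O_P(N^{-1/2}),\qquad |D|=O_P(\sqrt N),\qquad |\partial\hat\sigma|=O_P(\sqrt N),
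$$
*and w.h.p. $\hat\eta$ has exactly the true change points.*

*(iii) For positive constants $c,C$ depending only on $M$ and the design law,*
$$
\frac{c}{\pi_1\pi_2\delta^2}\le m_c\le\frac{C}{\pi_1\pi_2\delta^2}.
$$

**Remark 1.** The threshold is given by the variational formula (A.3), and it does not depend on the shapes of the clusters. A cluster covering a small fraction $\pi$ of the map requires an expected count of order $1/(\pi\delta^2)$ per area, however many areas it contains.

**Corollary 1.** *There is $c_1>0$, depending only on $M$ and the design law, such that the following holds when $\pi_1\pi_2$ is sufficiently small. For every $m\in[m_c/2,m_c)$, w.h.p. $\|\hat\theta-\theta^0\|>c_1\delta$. Thus the limiting error jumps at $m_c$.*

The next theorem shows that the misclassification rate is exact and that the remaining errors affect inference. Let $\tilde\theta$ be the oracle estimator, which maximizes $\ell(\sigma^0,\cdot)$ with the change points known. By standard likelihood theory, $\sqrt N(\tilde\theta-\theta^0)$ has a centered normal limit.

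**Theorem 2.** *Assume (C1)–(C4) and $m>m_c$. Then $\sqrt N/|D|=O_P(1)$. Moreover, there is a fixed vector $a$ such that w.h.p.*
$$
\sqrt N\,a^\top(\hat\theta-\tilde\theta)\ge1.
$$

**Remark 2.** The bias has the same order as the standard error at every fixed exposure above $m_c$. Hence the estimated clusters cannot be treated as known when confidence intervals are computed.

Finally, let the number of clusters be unknown. Write $K(\beta)$ for the number of maximal connected sets on which $\beta$ is constant, $J(\eta)$ for the number of change points, and $l_0$ for the negative log-likelihood. The modified BIC of Zhang et al. (2024) has the form
$$
2l_0+\kappa_N\{K(\beta)+J(\eta)\},\tag{3}
$$
with $\kappa_N$ of order $\log^2N$.

**Theorem 3.** *Assume (C1)–(C3).*

*(i) Let $\hat\beta$ come from a joint minimizer of (1) over coefficients and trees with $\lambda_1,\lambda_2\to0$, or from a global minimizer of (3) with $0\le\kappa_N=o(N)$. For every $m>0$ there is $\varepsilon>0$ such that w.h.p. $\|\hat\beta-\beta^0\|^2\ge\varepsilon N$. If $m>m_c$, then w.h.p. $K(\hat\beta)\ge3$.*

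*(ii) There is $\kappa>0$ such that, for every sufficiently large $m$, a global minimizer of $l_0+\kappa mNK(\beta)$ has two clusters w.h.p.*

## 4. Conclusion and discussions

Once the tree is optimized, connectedness is the only spatial regularization left. With two clusters it gives consistency above a sharp exposure threshold, although not oracle inference. To select the number of clusters, the charge for each cluster must be proportional to the number of areas.

The threshold belongs to the estimator and is not an information bound. The results concern global minimizers, so they do not contradict the fixed-$N$ theory for one adaptive step, and they do not show that repeated adaptive steps reach the global minimum. We have not found $m_c$ in closed form or settled the case $m=m_c$. The proof uses the fact that two connected planar clusters are separated by a single curve, and the case of three or more clusters remains open.

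# Appendix

## A. Lemmas

Constants $c,C>0$ may change from line to line and never depend on $N$. A site has *type $k$* if its data follow the law of cluster $k$, and $E_k$ denotes expectation for such sites. Put
$$
X_i=\frac1m\sum_ty_{it},\qquad \rho_i=E(X_i\mid\text{design}),\qquad \nu_i(\theta)=\sum_t\nu_{it}e^{z_{it}^\top\alpha+\eta_t}.
$$
Both $\rho_i$ and $\nu_i(\theta)$ lie in $[c_0,1/c_0]$ for a constant $c_0>0$. With $u=b_2-b_1$ and $v=e^{b_2}-e^{b_1}$,
$$
w_i:=\ell_i(2;\theta)-\ell_i(1;\theta)=uX_i-v\nu_i(\theta).\tag{A.1}
$$

Lattice distances are in the supremum norm. The *interface* of a labeling of $\mathbb Z^2$ is the set of dual edges that separate different labels. Every dual vertex has even degree in it. Let $\mathcal S$ be the set of labelings of $\mathbb Z^2$ whose interface is empty or a single cycle.

By planar duality, a nonconstant labeling of $V$ is contiguous exactly when the edges dual to $\partial\sigma$ form either a cycle or a path that meets the dual cycle surrounding $V$ at its two ends only. Closing such a path along the surrounding cycle shows that every contiguous labeling extends to a member of $\mathcal S$.

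We also use the standard bound $(ed)^s$ on the number of connected sets of size $s$ containing a given vertex in a graph of maximum degree $d$.

### A.1 Lemma 1

**Lemma 1.** *Let $I$ be a finite union of vertex-disjoint dual cycles. Let $P$ be the square of dual vertices within distance $300$ of a dual vertex $x$. By changing only edges with both ends in $P$, one can obtain a union of vertex-disjoint cycles consisting of*

- *the cycles of $I$ that avoid all non-corner vertices of $P$, and*
- *exactly one further cycle, which passes within distance $150$ of $x$.*

*Proof.* Delete all edges with both ends in $P$. This leaves the cycles in the first item, together with disjoint paths ending on the boundary of $P$. Call the ends of the paths *terminals*, and call the two ends of one path *partners*. If there is no terminal, add a unit square at $x$ and stop.

Otherwise we use the following moves. A terminal may be extended to an unoccupied neighbor, or joined to a neighboring terminal other than its partner. No move creates a cycle, and at least two terminals always remain. Call a rectangle *regular* if all terminals lie on its boundary and its other occupied vertices are corners. The square $P$ is regular.

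*Step 1: removing a side.* Consider a regular rectangle with at least five vertices on each side and $z$ terminals in its top row. A terminal at a top corner has two neighbors in the rectangle, and at most one is its partner. Make a move to a neighbor that is not its partner.

Now at most $z$ terminals remain in the top row. None is a corner, and the vertices between and below them are unoccupied. Group them into consecutive triples, with at most two left over. In each triple, join the middle terminal along the row to a member of the triple that is not its partner. Then extend all remaining terminals of the row down one step.

The rectangle without its top row is regular, and its new top row has at most $z/3+4$ terminals. Since $z\le601<3^6$, six or more repetitions leave at most six terminals in that row. The same procedure applies to every side.

*Step 2: reaching an empty band.* Remove the left and right sides six times each. Among the $301$ rows within distance $150$ of $x$, at most $12$ now contain a terminal. Hence some $22$ consecutive rows are unoccupied within the current rectangle. Remove top and bottom rows until the rectangle is this band. All terminals now lie in its top and bottom rows, with at most six in each.

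*Step 3: closing the cycle.* If two consecutive terminals of the top row are not partners, join them along the row, extend the others down, and discard the row. After at most three such steps, the top row holds at most one terminal or exactly one pair of partners. Treat the bottom row in the same way. Extend all terminals inward once more and discard the two outer rows, so that only terminals are occupied.

If four terminals remain, join the leftmost top terminal to the leftmost bottom terminal along the left part of the boundary. Exactly two terminals now remain. Extend them to distinct interior vertices, first stepping along the vertical side if a terminal is at a corner. The interior is a 2-connected grid, so it contains a path between these vertices through a prescribed vertex in the column of $x$. This path closes the required cycle. ∎

### A.2 Lemma 2

Set $r=303$. A *block* is an $R\times R$ square of sites, where $R$ is odd and $R\ge4r+3$. Its *core* is what remains after removing a margin of width $2r$. A labeling is *mixed* in a block if it is not constant on the core.

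**Lemma 2.** *(a) Suppose a labeling has a finite interface. Let $\Gamma$ be a finite connected set of dual vertices that contains every vertex of degree four and meets every component of the interface. Then the labeling can be changed into a member of $\mathcal S$ by altering only sites within distance $r-1$ of $\Gamma$.*

*(b) If $\sigma\in\mathcal S$ is mixed in a block $B$ and $j\in\{1,2\}$, then some member of $\mathcal S$ equals $\sigma$ outside $B$ and equals $j$ on the core.*

*Proof.* (a) A change of edges inside a dual square that keeps all degrees even corresponds to a change of labels inside that square. We may therefore work with edges.

Around a vertex of degree four, delete the edges inside the $5\times5$ square of dual vertices. Take the boundary cycle of this square, and replace each corner that still has degree two by its inner diagonal neighbor. The vertices of degree one lie on the resulting cycle and are even in number. Add every second arc between them. All degrees in the square are now zero or two, and no other degree has changed. Repeat until no vertex has degree four.

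We now have disjoint cycles. Each meets the set $\Gamma'$ of vertices within distance two of $\Gamma$, since otherwise it would be a component of the original interface that misses $\Gamma$. Apply Lemma 1 at the successive vertices of a nearest-neighbor walk in $\Gamma'$ that covers $\Gamma'$. The cycle created at each step is absorbed at the next step. Every initial cycle is absorbed by the time the walk reaches it. Thus one cycle remains.

(b) Give label $j$ to the square obtained from $B$ by removing a margin of width $r$. Let $\Gamma$ be the dual cycle around this square. It contains all vertices of degree four. A component of the new interface that misses $\Gamma$ would be the entire original cycle, which is impossible because that cycle entered the core. Now apply (a). ∎

### A.3 Lemma 3

**Lemma 3.** *There are numbers $f_k(m,\theta)$, nonincreasing in $m$, such that*
$$
E\max_\sigma\ell(\sigma,\theta)=|\mathcal C_1|f_1(m,\theta)+|\mathcal C_2|f_2(m,\theta)+O(L),\tag{A.2}
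$$
*whether the maximum is over $\mathcal S$ or over contiguous labelings. Moreover, $N^{-1}\max_\sigma\ell(\sigma,\theta)$ converges in probability, uniformly on $\Theta$, to the continuous function $\Psi_m=\pi_1f_1+\pi_2f_2$.*

*Proof.* For a finite nonempty set $\Lambda$ of sites, all of type $k$, let
$$
g_k(\Lambda)=E_k\max_{\sigma\in\mathcal S}\sum_{i\in\Lambda}\ell_i(\sigma_i;\theta),\qquad f_k=\inf_\Lambda\frac{g_k(\Lambda)}{|\Lambda|}.
$$
Write $V_L$ for the square of side $L$. Sum the scores of its optimal labeling over all translates of $\Lambda$ inside it. All but $O(L)$ sites are counted $|\Lambda|$ times, so $|\Lambda|g_k(V_L)\le L^2g_k(\Lambda)+O(L)$. Hence $g_k(V_L)/L^2\to f_k$.

Next we glue labelings. Split $V$ into at most four fixed sets $\Lambda_j$ whose separating dual edges form a connected set of size $O(L)$. Take possibly random $\sigma^j\in\mathcal S$. Let $V'$ be $V$ without a margin of width $r$. Use $\sigma^j$ on $\Lambda_j\cap V'$, and use label 1 outside $V'$.

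Let $\Gamma$ consist of the dual cycle around $V'$ and the separating edges inside it. It contains all vertices of degree four. An interface component missing $\Gamma$ is the entire cycle of some $\sigma^j$. After adding at most five horizontal lines across $V'$, the set $\Gamma$ is therefore connected and meets every component. Lemma 2(a) gives a member of $\mathcal S$ with label 1 outside $V$ and on its outermost sites. This labeling is contiguous on $V$.

The loss of score is at most the sum of $|w_i|$ over $O(L)$ fixed sites and $O(1)$ rows. Each row sum has mean and variance $O(L)$, so the largest row sum has mean $O(L)$. Gluing thus costs $O(L)$ in expectation.

Gluing four quadrants gives $g_k(V_{2L})\ge4g_k(V_L)-CL$. Iteration gives $g_k(V_L)\le f_kL^2+CL$. Gluing along the true boundary, with all sites of type $k$, then gives
$$
g_k(\mathcal C_1)+g_k(\mathcal C_2)\le f_kN+O(L).
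$$
Since $g_k(\mathcal C_j)\ge f_k|\mathcal C_j|$ for both $j$, we obtain $g_k(\mathcal C_k)=f_k|\mathcal C_k|+O(L)$. Under the true model, either expected maximum is at most $g_1(\mathcal C_1)+g_2(\mathcal C_2)$. By gluing, it is at least this quantity minus $O(L)$. This proves (A.2).

Resampling site $i$ changes the maximum by at most $C(1+X_i+X_i')$. The Efron–Stein inequality bounds its variance by $O(N)$. Uniform convergence and continuity follow because $\ell(\sigma,\cdot)$ has Lipschitz constant at most $C\sum_i(1+X_i)$.

Finally, counts at exposure $m_0<m$ arise by retaining each case with probability $m_0/m$. Given the original data, the thinned count divided by $m_0$ has mean $y_{it}/m$. The maximum is convex in these normalized counts, so Jensen's inequality gives monotonicity in $m$. ∎

The quantity $\Psi^0=\sum_k\pi_kE_k\ell_i(k;\theta^0)$ does not depend on $m$. Define
$$
\Phi(m)=\max_{\theta\in\Theta}\Psi_m(\theta)-\Psi^0,\qquad m_c=\inf\{m:\Phi(m)=0\}.\tag{A.3}
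$$
The function $\Phi$ is nonnegative and nonincreasing. It is therefore positive below $m_c$ and zero above $m_c$.

### A.4 Lemma 4

**Lemma 4.** *Fix $0<m_0<m$ and $\theta$ with $b_1<b_2$. There is $h>0$ such that, for data at exposure $m$,*
$$
\max_{\sigma\text{ contiguous}}\{\ell(\sigma,\theta)+h|\partial\sigma|\}\le\sum_k|\mathcal C_k|f_k(m_0,\theta)+O_P(L).
$$

*Proof.* Put $p=m_0/m$, $y_0=\lceil2mR^2/c_0\rceil$ and $c_2=(1-e^{-mc_0})/2$. Call a block *good* if its total count is at most $y_0$ and at least $c_2R^2$ of its core sites have a positive count. For large $R$, Chernoff bounds show that a block fails to be good with probability at most $e^{-cR^2}$. We fix $R$ large enough for Steps 1 and 3.

*Step 1: one block.* Condition on the design and take a block $B\subset V$. For $x\in[0,\infty)^B$, let
$$
F_\sigma(x)=q(\sigma)+\sum_{i\in B:\sigma_i=2}\{ux_i-v\nu_i(\theta)\},\qquad F(x)=\max_{\sigma\in\mathcal S}F_\sigma(x),
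$$
where $q(\sigma)$ is any function of the labels in $V\setminus B$. Let $F^+$ be the same maximum with a bonus $h_0$ when $B$ is good and $\sigma$ is mixed in $B$. Write $X$ for the normalized counts in $B$, and $X^\circ$ for the thinned counts divided by $m_0$. We claim that
$$
EF^+(X)\le EF(X^\circ)\tag{A.4}
$$
for some $h_0>0$ that does not depend on $B$, $q(\cdot)$ or the design.

By convexity, $\Delta(x)=E\{F(X^\circ)\mid X=x\}-F(x)\ge0$. If $F^+=F$ at every possible value of $X$, the claim follows. Otherwise, there are a good value $x$ and a mixed $\sigma$ such that the convex function $G=F-F_\sigma\ge0$ satisfies $G(x)\le h_0$. Replacing $F$ by $G$ does not change $\Delta$. Since $F^+\le F+h_0$, it suffices to prove $E\Delta(X)\ge h_0$. There are two cases.

Suppose first that $\sigma$ has label 2 at every core site with $x_i>0$. Fill the core with label 1 by Lemma 2(b). At most $8rR$ sites of $B$ lie outside the core, so for large $R$,
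$$
G(0)\ge v(c_0c_2R^2-8rR/c_0)\ge1.
$$
Thinning removes every case with probability at least $(1-p)^{y_0}$. Hence $\Delta(x)\ge(1-p)^{y_0}-h_0$.

Suppose instead that some core site $i$ has $x_i>0$ and $\sigma_i=1$. Let $\varphi(s)$ be the value of $G$ when $x_i$ is replaced by $s$. Filling the core with label 2 gives
$$
\varphi(s)\ge us-uy_0/m-vR^2/c_0.
$$
Choose an integer $y_1\ge y_0$ for which the right side is at least one at $s=y_1/m_0$. Let $\psi$ be a supporting line of $\varphi$ at $y_1/m$, and put
$$
\omega=(\varphi-\psi)(0)+(\varphi-\psi)(y_1/m_0).
$$
Then $\psi(0)\ge-\omega$ and $\psi(y_1/m_0)\ge1-\omega$. Since $1/m\le x_i\le y_1/m_0$, interpolation gives
$$
p/y_1-\omega\le\psi(x_i)\le\varphi(x_i)\le h_0.
$$
Let $x'$ be $x$ with coordinate $i$ replaced by $y_1/m$. Apply Jensen's inequality in the other coordinates. In coordinate $i$, use only the outcomes in which all cases or no cases are retained. This gives
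$$
\Delta(x')\ge\{p(1-p)\}^{y_1}\omega\ge\{p(1-p)\}^{y_1}(p/y_1-h_0).
$$

Every count vector on $B$ with entries at most $y_1$ has probability bounded below uniformly. In both cases, $E\Delta(X)\ge h_0$ therefore holds for a sufficiently small uniform choice of $h_0$. This proves (A.4).

*Step 2: all blocks.* Fix one of the $R^2$ translates of the regular tiling by blocks. Give bonus $h_0$ for each good mixed block of this tiling that lies in $V$. Apply (A.4) to these blocks in turn, conditioning on all other counts. Each application thins one block and removes its bonus. Thin the leftover sites using Jensen's inequality. The label-independent term $\sum_i\ell_i(1;\theta)$ has the same mean at both exposures.

Let $n(\sigma)$ be the total number of good mixed blocks in $V$, over all tilings. The maximum of an average is at most the average of the maxima. Thus (A.2) gives
$$
E\max_{\sigma\in\mathcal S}\{\ell(\sigma,\theta)+h_0R^{-2}n(\sigma)\}\le\sum_k|\mathcal C_k|f_k(m_0,\theta)+O(L).
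$$
Each site belongs to at most $R^2$ blocks. By the Efron–Stein inequality, this maximum is within $O_P(L)$ of its mean.

*Step 3: from blocks to boundary length.* It remains to show that w.h.p. $n(\sigma)\ge c|\partial\sigma|-CL$ for all contiguous $\sigma$. Fix one tiling and call its tiles *cells*. Call a cell *bad* if it contains the center of a block in $V$ that is not good. This has probability at most $p_R=R^2e^{-cR^2}$. These events are independent for cells whose indices agree modulo two in both coordinates. Among any $s$ given cells, at least half are therefore bad with probability at most $2^sp_R^{s/8}$.

Count diagonal cells as adjacent. There are at most $N(8e)^s$ connected sets of $s$ cells meeting $V$. For large $R$, a union bound shows that w.h.p. every such set with $s\ge L$ has fewer than $s/2$ bad cells.

The cells containing an endpoint of an edge of $\partial\sigma$ form a connected set of size at least $|\partial\sigma|/(2R^2)$. Apart from $O(L)$ cells near the border of $V$, each of these cells that is not bad contains the center of a good mixed block. This proves the required bound. ∎

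### A.5 Lemma 5

Define
$$
d_{kj}(\theta)=\sum_t\nu_{it}\big(e^{a_{it}(j;\theta)/2}-e^{a_{it}(k;\theta^0)/2}\big)^2,\qquad H(\theta)=\sum_k\pi_kE\min_jd_{kj}(\theta).
$$
The Poisson moment generating function gives
$$
E_k\big[e^{m\{\ell_i(j;\theta)-\ell_i(k;\theta^0)\}/2}\mid\text{design}\big]=e^{-md_{kj}(\theta)/2}.\tag{A.5}
$$

**Lemma 5.** *(a) Suppose the pairs $(\zeta_i(1),\zeta_i(2))$ are independent over $i$ and $Ee^{\zeta_i(j)}\le1$. Then w.h.p. $\sum_i\zeta_i(\sigma_i)\le2|\partial\sigma|+L$ for all contiguous $\sigma$.*

*(b) For each $\varepsilon>0$ there is $C_\varepsilon$ such that w.h.p., for all contiguous $\sigma$ and all $\theta\in\Theta$,*
$$
\ell(\sigma,\theta)\le N\{\Psi^0-H(\theta)+\varepsilon\}+C_\varepsilon|\partial\sigma|.
$$

*(c) $H(\theta)\ge c\,\pi_1\pi_2\min(\delta^2,\|\theta-\theta^0\|^2)$, where $c$ depends only on $M$ and the design law.*

*Proof.* (a) At most $CN3^s$ contiguous labelings have $|\partial\sigma|=s$. By Markov's inequality, the failure probability is at most $CNe^{-L}\sum_s(3e^{-2})^s\to0$.

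(b) For fixed $\sigma$, (A.5) and Jensen's inequality give $E\ell(\sigma,\theta)\le N\{\Psi^0-H(\theta)\}+o(N)$, uniformly in $\sigma$. Apply (a) to $\zeta_i(j)=\tau\{\ell_i(j;\theta)-E\ell_i(j;\theta)-\varepsilon/2\}$ with $\tau>0$ small. A finite net and the Lipschitz bound give uniformity in $\theta$.

(c) By boundedness, $d_{kj}\ge c\sum_t\{a_{it}(j;\theta)-a_{it}(k;\theta^0)\}^2$. If $(j_1,j_2)\ne(1,2)$, then $b_{j_2}-b_{j_1}\le0$, so $d_{1j_1}+d_{2j_2}\ge c\delta^2$. For the remaining choice,
$$
d_{11}+d_{22}\ge cQ,\qquad Q=\sum_{k,t}\{a_{it}(k;\theta)-a_{it}(k;\theta^0)\}^2.
$$
Condition (C1) and $\eta_1=0$ give $EQ\ge c\|\theta-\theta^0\|^2$ and $Q\le C\|\theta-\theta^0\|^2$. Hence $E\min(\delta^2,Q)\ge c\min(\delta^2,\|\theta-\theta^0\|^2)$. Finally, $\pi_k\ge\pi_1\pi_2$. ∎

### A.6 Lemma 6

**Lemma 6.** *The following hold with constants depending only on $M$ and the design law.*

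*(a) If $m\delta^2\ge C_1$ and $\|\theta-\theta^0\|\le c_1\delta$, then $\Psi_m(\theta)\le\Psi^0$.*

*(b) If $m\pi_1\pi_2\delta^2\ge C$, then $\Phi(m)=0$.*

*(c) If $m\pi_1\pi_2\delta^2<c$, then $\Phi(m)>0$.*

*Proof.* (a) For a type $k$ site, $\rho_i=e^{b_k}\nu_i(\theta)+O(\|\theta-\theta^0\|)$. Thus, for $j\ne k$ and small $c_1$,
$$
\begin{aligned}
\log E_k\big[e^{m\{\ell_i(j;\theta)-\ell_i(k;\theta)\}/2}\mid\text{design}\big]
&=-\tfrac m2\nu_i(\theta)(e^{b_2/2}-e^{b_1/2})^2+O(m\delta\|\theta-\theta^0\|)\\
&\le-cm\delta^2.
\end{aligned}
$$
Consider a square of type $k$ sites. In a contiguous labeling, the sites with label $j$ form a connected set. The expected maximal gain over the constant label $k$ is therefore at most
$$
\frac2m\log\Big\{1+N\sum_{s\ge1}(4e)^se^{-cm\delta^2s}\Big\}=O(\log N)
$$
when $C_1$ is large. Gluing with a single set shows that the contiguous maximum on this square also has limit $f_k$ per site. Hence $f_k\le E_k\ell_i(k;\theta)\le E_k\ell_i(k;\theta^0)$.

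(b) We have $f_k\le E_k\max_j\ell_i(j;\theta)$. Jensen's inequality and (A.5) give
$$
\Psi_m(\theta)\le\Psi^0-H(\theta)+(2\log2)/m.
$$
Combine this with Lemma 5(c) when $\|\theta-\theta^0\|>c_1\delta$, and use (a) otherwise.

(c) First take $\theta=\theta^0$ and a square of type 1 sites tiled by blocks. In each block, give label 2 to every row containing a positive count. Use label 1 elsewhere. By (A.1), the expected gain per site over the constant label 1 is at least $\delta(c-CmR)$. Apply Lemma 2(a), with $\Gamma$ the grid of block boundaries. Since $E|w_i|\le C\delta$,
$$
f_1(m,\theta^0)-E_1\ell_i(1;\theta^0)\ge\delta(c-CmR-C/R).
$$
Also $f_2(m,\theta^0)\ge E_2\ell_i(2;\theta^0)$. Choosing $R$ large shows that $\Phi(m)>0$ for all $m$ below a constant $c_*$.

For $m\ge c_*$, we use a comb $A\subset V$ made of three parts:

- the sites $(2,y)$ with $3\le y\le L-3$;
- the sites $(x,y)$ with $3\le x\le L-1$ and $y\in3\mathbb Z\cap[3,L-3]$;
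- each site $i$ directly above a site of the second part for which $X_i>\rho_i$.

Both $A$ and $V\setminus A$ are connected. Since $E(X_i-\rho_i)_+\ge c/\sqrt m$, the law of large numbers gives, w.h.p.,
$$
\sum_{i\in A}(X_i-\rho_i)\ge cN/\sqrt m.\tag{A.6}
$$
Changing the true intercepts by bounded amounts $s_i$ changes $\ell$ by
$$
\sum_i\{s_iX_i-\rho_i(e^{s_i}-1)\}\ge\sum_i\{s_i(X_i-\rho_i)-Cs_i^2\}.\tag{A.7}
$$
Let $b$ be the true intercept of the larger cluster. Fit $b+\varepsilon$ on $A$ and $b$ elsewhere, with $0<\varepsilon\le1$. By (A.6) and (A.7),
$$
\Phi(m)\ge c\varepsilon/\sqrt m-C\varepsilon^2-C\pi_1\pi_2\delta^2.
$$
Taking $\varepsilon$ to be a small multiple of $m^{-1/2}$ gives $\Phi(m)\ge c/m-C\pi_1\pi_2\delta^2$. This proves (c). ∎

## B. Theorems

### B.1 Proof of Theorem 1 and Corollary 1

Part (iii) follows from Lemma 6(b,c).

The temporal penalty in (2) is uniformly $O(\lambda_1^2)=o(1)$. By Lemma 3,
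$$
N^{-1}\ell(\hat\sigma,\hat\theta)\to\Psi^0+\Phi(m)\tag{B.1}
$$
in probability, and the distance from $\hat\theta$ to the set of maximizers of $\Psi_m$ tends to zero in probability.

We also need an identity. Let
$$
U_j(\sigma,\theta)=\frac{\partial\ell(\sigma,\theta)}{\partial b_j}=\sum_{i:\sigma_i=j}\{X_i-e^{b_j}\nu_i(\theta)\}.
$$
For $b_1<b_2$, define continuous functions $s_1(\theta),s_2(\theta)$ by $s_2-s_1=u$ and $s_2e^{b_2}-s_1e^{b_1}=v$. By (A.1), $\ell-s_1U_1-s_2U_2$ does not depend on $\sigma$. If $\hat\theta$ is interior to $\Theta$, then $U_j(\hat\sigma,\hat\theta)=0$ for both $j$, and so
$$
\ell(\hat\sigma,\hat\theta)-\ell(\sigma^0,\hat\theta)=-\sum_{j=1}^2s_j(\hat\theta)U_j(\sigma^0,\hat\theta).\tag{B.2}
$$

**Step 1: Inconsistency below $m_c$.** Here $\Phi(m)>0$. By (B.1) and Lemma 5(b), w.h.p. $|\partial\hat\sigma|\ge cN$. The bound on misclassification follows from
$$
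|\partial\hat\sigma|\le|\partial\sigma^0|+4\min(|D|,N-|D|).
$$
Next, $U_j(\sigma^0,\theta^0)=O_P(L)$, and $U_j(\sigma^0,\cdot)$ has Lipschitz constant at most $CN$. On the event $\|\hat\theta-\theta^0\|\le\varepsilon$, with $\varepsilon$ small, (B.2) therefore gives
$$
\ell(\hat\sigma,\hat\theta)\le N\Psi^0+C\varepsilon N+o_P(N).
$$
This contradicts (B.1) if $C\varepsilon<\Phi(m)$, which proves (i).

**Step 2: Consistency above $m_c$.** Choose $m_0\in(m_c,m)$, so that $\Psi_m\le\Psi_{m_0}\le\Psi^0$. Suppose that $\Psi_m(\theta)=\Psi^0$. If $b_1<b_2$, Lemmas 3 and 4 show that an optimal contiguous labeling at $\theta$ has boundary length $o_P(N)$. If $b_1=b_2$, a constant labeling is optimal. In either case, Lemma 5(b) gives $\Psi^0\le\Psi^0-H(\theta)$. Lemma 5(c) forces $\theta=\theta^0$. Hence $\hat\theta\to\theta^0$ in probability.

**Step 3: The number of misclassified areas.** Put
$$
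W=\sum_{i\in D}(1+X_i),\qquad Z=\ell(\sigma^0,\theta^0)-\ell(\hat\sigma,\theta^0).
$$
Since $\ell(\hat\sigma,\hat\theta)\ge\ell(\sigma^0,\hat\theta)$, equation (A.1) gives
$$
Z\le C\|\hat\theta-\theta^0\|W=o_P(1)\,W.\tag{B.3}
$$
We have $f_k(m_0,\theta^0)\ge E_k\ell_i(k;\theta^0)$, and $\Phi(m_0)=0$ forces equality for both $k$. Moreover, $\ell(\sigma^0,\theta^0)$ is within $O_P(L)$ of its mean. Lemma 4 at $\theta^0$ thus gives
$$
h|\partial\hat\sigma|\le Z+O_P(L).\tag{B.4}
$$
For $j\ne\sigma_i^0$, the variable $\ell_i(j;\theta^0)-\ell_i(\sigma_i^0;\theta^0)+\varepsilon(1+X_i)$ has negative mean when $\varepsilon$ is small. Let $\zeta_i(j)$ be a small positive multiple of it, and set $\zeta_i(\sigma_i^0)=0$. Lemma 5(a) gives, w.h.p.,
$$
\varepsilon W\le Z+C(|\partial\hat\sigma|+L).\tag{B.5}
$$
Together, (B.3)–(B.5) imply $W=O_P(L)$ and $|\partial\hat\sigma|=O_P(L)$. In particular, $|D|=O_P(L)$.

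**Step 4: Coefficients and change points.** The gradient of $\ell(\hat\sigma,\cdot)$ at $\theta^0$ differs from that of $\ell(\sigma^0,\cdot)$ by at most $CW$, so it is $O_P(L)$. By (C1) and $|D|=o_P(N)$, the negative Hessian has smallest eigenvalue at least $cN$ throughout $\Theta$, w.h.p.

At each true change point, both the true and the estimated differences exceed $\gamma\lambda_1$ in absolute value w.h.p. The penalty at $\hat\eta$ is then at least the penalty at $\eta^0$. It follows that $\ell(\hat\sigma,\hat\theta)\ge\ell(\hat\sigma,\theta^0)$, and Taylor's formula gives $\|\hat\theta-\theta^0\|=O_P(N^{-1/2})$.

Suppose $\hat\eta$ has a false change point at $t$. Differentiate (2) in the direction that shifts $\eta_t,\dots,\eta_T$ together. The likelihood contributes $O_P(N^{-1/2})$. The penalty contributes a term of magnitude $\lambda_1-O_P(N^{-1/2})$. By (C4), w.h.p. these cannot cancel. This proves (ii).

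**Step 5: The corollary.** By (iii), $m_c\delta^2/2\ge C_1$ when $\pi_1\pi_2$ is small. For $m\in[m_c/2,m_c)$ we have $\Phi(m)>0$. Lemma 6(a) then excludes every maximizer of $\Psi_m$ from the closed ball of radius $c_1\delta$ around $\theta^0$. ∎

### B.2 Proof of Theorem 2

Fix a block size $R$. After a margin of width $R$ is removed from $V$, both true clusters still occupy positive fractions of the square. By the edge-isoperimetric inequality for the grid, this square contains at least $cL$ edges of $\partial\sigma^0$. We can therefore choose at least $c'L$ disjoint blocks in which $\sigma^0$ is mixed and which avoid the outermost sites of $V$.

In each block choose a core site with true label 1. Consider the event that this site has a fixed large count and all other sites of the block have count zero. These events are independent and have probabilities bounded below. On each of them, filling the core with label 2 increases $\ell$ by at least one, uniformly for $\theta$ near $\theta^0$.

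Apply Lemma 2(b) successively to the blocks where the event occurs. No dual edge incident to the cycle surrounding $V$ is changed, so the labeling remains contiguous. By optimality of $\hat\sigma$, w.h.p.
$$
\ell(\hat\sigma,\hat\theta)-\ell(\sigma^0,\hat\theta)\ge cL.\tag{B.6}
$$

The left side is at most $CW$. For $\tau>0$, put $C_\tau=\max_k\log E_ke^{\tau X_i}$. Apply Lemma 5(a) with $\zeta_i(j)=(\tau X_i-C_\tau)\mathbf 1\{j\ne\sigma_i^0\}$. This gives, w.h.p.,
$$
cL\le W\le(1+C_\tau/\tau)|D|+(2|\partial\hat\sigma|+L)/\tau.
$$
Since $|\partial\hat\sigma|=O_P(L)$, a large fixed $\tau$ makes the last term smaller than $cL/2$ with probability as close to one as desired. Hence $L/|D|=O_P(1)$.

Finally, w.h.p. $U_j(\sigma^0,\tilde\theta)=0$ for both $j$, and $\hat\theta-\tilde\theta=O_P(1/L)$. The functions $N^{-1}\nabla U_j(\sigma^0,\cdot)$ converge uniformly in probability to continuous limits. Expanding (B.2) around $\tilde\theta$ gives a fixed vector $a_0$ with
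$$
\ell(\hat\sigma,\hat\theta)-\ell(\sigma^0,\hat\theta)=Na_0^\top(\hat\theta-\tilde\theta)+o_P(L).
$$
By (B.6), a positive multiple of $a_0$ has the required property. ∎

### B.3 Proof of Theorem 3

Extend $\ell$ to arbitrary intercept vectors, and write $\ell^0$ for its value at the truth. The score in $(\alpha,\eta)$ at the truth is $o_P(N)$. By concavity, uniformly over all fits,
$$
\ell-\ell^0\le\sum_i(X_i-\rho_i)(\beta_i-\beta_i^0)+o_P(N).\tag{B.7}
$$

(i) Divide $V$ into squares of side $\lfloor\varepsilon L\rfloor$. The true boundary is connected and has length $O(L)$, so it meets $O(1/\varepsilon)$ of these roughly $\varepsilon^{-2}$ squares. For small fixed $\varepsilon$, one square therefore lies inside a true cluster.

Build the comb of Lemma 6 in this square, and raise the intercept on it by a small constant. For every fixed $m$ we have $E(X_i-\rho_i)_+>0$. By (A.7), this change increases $\ell$ by at least $cN$ w.h.p.

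The comb avoids the border of its square and has a connected complement there, so the new fit has three connected clusters. Some spanning tree has only two edges between them. In either (1) or (3), the penalty of this fit is $o(N)$ on the scale of $\ell$. Every minimizer thus satisfies $\ell-\ell^0\ge cN/2$ w.h.p. By (B.7) and the Cauchy–Schwarz inequality, $\|\hat\beta-\beta^0\|^2\ge c'N$ w.h.p.

If $m>m_c$, Lemma 3 shows that fits with at most two clusters satisfy $\ell-\ell^0\le o_P(N)$ uniformly. Hence $K(\hat\beta)\ge3$ w.h.p.

(ii) A one-cluster fit can be written with $b_1=b_2$ and a constant labeling. By Lemma 5(b,c), there is $\kappa>0$, independent of $m$, such that w.h.p. all such fits have $\ell\le\ell^0-2\kappa N$. By (B.7), all fits have $\ell\le\ell^0+CN/\sqrt m+o_P(N)$. If $C/\sqrt m<\kappa$, the truth therefore has a larger value of $\ell-\kappa NK$ than every fit with $K\ne2$, w.h.p. ∎

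## References

Aizenman, M., Grimmett, G., 1991. Strict monotonicity for critical points in percolation and ferromagnetic models. *Journal of Statistical Physics* 63, 817–835.

Assunção, R.M., Neves, M.C., Câmara, G., da Costa Freitas, C., 2006. Efficient regionalization techniques for socio-economic geographical units using minimum spanning trees. *International Journal of Geographical Information Science* 20, 797–811.

Bryant, P., Williamson, J.A., 1978. Asymptotic behaviour of classification maximum likelihood estimates. *Biometrika* 65, 273–281.

Chitra, U., Ding, K., Lee, J.C.H., Raphael, B.J., 2021. Quantifying and reducing bias in maximum likelihood estimation of structured anomalies. *ICML*. arXiv:2007.07878.

Dembo, A., Gandolfi, A., Kesten, H., 2001. Greedy lattice animals: negative values and unconstrained maxima. *Annals of Probability* 29, 205–241.

Fan, Z., Guan, L., 2018. Approximate $\ell_0$-penalized estimation of piecewise-constant signals on graphs. *Annals of Statistics* 46, 3217–3245.

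Hammond, A., 2006. Greedy lattice animals: geometry and criticality. *Annals of Probability* 34, 593–637.

Huang, K., Sang, H., 2025. Consistent Bayesian spatial domain partitioning using predictive spanning tree methods. arXiv:2508.08324.

Kesten, H., 1963. On the number of self-avoiding walks. *Journal of Mathematical Physics* 4, 960–969.

Li, F., Sang, H., 2019. Spatial homogeneity pursuit of regression coefficients for large datasets. *Journal of the American Statistical Association* 114, 1050–1062.

Shikuri, Y., 2026. Interpretable graph partitioning for spatial prediction. arXiv:2610.16063.

van den Berg, J., Kesten, H., 1993. Inequalities for the time constant in first-passage percolation. *Annals of Applied Probability* 3, 56–80.

Yu, Y., Madrid Padilla, O.H., Rinaldo, A., 2022. Optimal partition recovery in general graphs. *AISTATS*. arXiv:2110.10989.

Zhang, X., Liu, J., Zhu, Z., 2019. Distributed linear model clustering over networks: a tree-based fused-lasso ADMM approach. arXiv preprint.

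Zhang, Z., Wang, X., Zhang, X., Zhang, J., 2024. Simultaneously detecting spatiotemporal changes with penalized Poisson regression models. arXiv:2405.06613.
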